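# Resampling from Pivotal Pairs in Assessing Accuracy of Cross-Validated Estimators for Nearest-Neighbor Voting Classifiers: An Error Bound of Optimal Order

Claude

*Autonomous unpublished manuscript*

## Abstract

The quality of a classified image is described by cross-classification (CC-) probabilities, which are usually estimated by leave-one-out cross-validation (CV). We study the deviations of the CV-estimators from the true, training-set dependent values for the $k$ nearest neighbor ($kNN$-) voting classifier with independent training points. All CC-probabilities are covered when $k=1$ or when there are two classes. Otherwise the probabilities of correct classification are covered. We give a resampling method based on pairs of training points which decide each other's classification. If the CV-estimate stays away from 0 and 1, the levels of the resulting confidence bounds are in error by $O(k/\sqrt n)$, where $n$ is the number of training points in the class considered. The bound is uniform over all feature spaces and distributions, and in this generality its order is optimal in both $n$ and $k$. We also prove that resampling from NN-clusters, proposed by Belyaev (2005), is inconsistent for any two classes of comparable sizes with distinct continuous positive densities on $[0,1]$.

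**Key words:** nearest-neighbor classifiers, confusion matrix, cross-validation, resampling, Berry–Esseen bound, Stein's method.

**AMS subject classification:** 62G09, 62H30, 60F05.

## 1 Introduction

A land-cover map is made by passing each pixel of a satellite image through a classifier trained on a modest number of field plots. The user of the map needs to know how often, say, spruce is shown as pine. Field plots are expensive, so these CC-probabilities are estimated from the training set itself by cross-validation. One must then ask how far the estimates may be from the true values.

Belyaev (2005) studied this question for NN-classifiers. For the $1NN$-classifier in a Euclidean space he proposed to resample the connected components of the nearest neighbor graph, called NN-clusters. He argued, by his own account heuristically, that this consistently estimates the distribution of the deviations. He left open the case $k>1$ and the question of how many training points are needed.

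Distribution-free mean square bounds for the deviations go back to Rogers and Wagner (1978) and Devroye and Wagner (1979). Celisse and Mary-Huard (2018) give moment and exponential bounds which depend on the dimension. The normal limits for CV-deviations from the conditional error in Bayle et al. (2020) and Austern and Zhou (2025) use stability conditions under which the covariances of the CV-terms are negligible. For the $1NN$-classifier they are not.

The closest result known to us is that of Fava (2026). Under stability and locality conditions he allows non-negligible covariances and obtains a normal limit, also for leave-one-out, and asymptotically valid intervals. Under stronger conditions he obtains the Wasserstein rate $n^{-1/2}$ with the true variance. Pintelas (2026) has related results for ridge regression.

We prove a finite-sample bound of order $k/\sqrt n$ in the Kolmogorov distance, with an estimated variance (Theorem 1). It applies to the CC-probabilities listed in the abstract. It needs independent training points and a non-degenerate variance estimate, but no stability, locality, smoothness or dimension condition. It yields a consistent resampling method for Belyaev's problem (Corollaries 1 and 2). In the worst case, no choice of the variance estimate improves the order of the bound (Theorem 2). Resampling from NN-clusters has a strictly too large limiting variance in the situation described in the abstract (Theorem 3).

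Several tools come from earlier work. The expression of the covariance of two CV-terms as a product of two influences is in Kumar et al. (2013). Our sums are fixed-sample analogues of the Skorohod integrals treated by Stein's method in Last, Molchanov and Schulte (2022). The use of monotonicity and exchangeability to reach the Kolmogorov distance follows Shao and Zhang (2019).

Section 2 describes the training sets and Section 3 the classifiers. The main bound and the resampling method are derived in Section 4. Section 5 contains the examples which prove Theorems 2 and 3, and Section 6 discusses the limits of the results.

## 2 Feature spaces, classes and training sets

The *feature space* $\mathfrak X$ is any measurable space with a symmetric measurable function $d:\mathfrak X^2\to[0,\infty)$, called the distance. The classes are $1,\dots,k_0$, where $k_0\ge2$. The *training set* $\mathbb T$ contains a fixed number $m_c\ge1$ of points of class $c$, and $m=m_1+\dots+m_{k_0}$.

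**Assumption A.** *The training points are independent, and those of class $c$ have a common distribution $\mathrm P_c$.*

The distributions are unknown and may have atoms. We write $C$ and $c$ for positive absolute constants whose values may change, and $\Phi$ for the standard normal distribution function (d.f.).

## 3 Voting classifiers and their characteristics

**Definition 1.** *Rank the training points by their distance from $x$, placing smaller class numbers first when distances are equal. The $kNN$-classifier $f^\bullet(x,\mathbb T)$ returns the most frequent class among the first $k$ points. A tied vote goes to the smaller class number.*

Fix classes $r,s$, and let $Z_1,\dots,Z_n$ be the training points of class $r$, where $n=m_r\ge k+2$. The CC-probability and its CV-estimator are
$$
p=p_{rs}(\mathbb T)=\mathrm P_r\{x:f^\bullet(x,\mathbb T)=s\},\qquad
\hat p=\frac1n\sum_{i=1}^n \mathrm I\big(f^\bullet(Z_i,\mathbb T\setminus Z_i)=s\big). \tag{1}
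$$
We call $(r,s)$ *admissible* if $k=1$, or $k_0=2$, or $s=r$.

**Definition 2.** *An ordered pair $(i,j)$, $i\ne j$, is pivotal if deleting $Z_j$ changes the $i$th indicator in (1) and deleting $Z_i$ changes the $j$th. With $M$ the number of pivotal pairs, put*
$$
\hat V=n\hat p(1-\hat p)+M. \tag{2}
$$

Fix the training points outside class $r$, and let $T'$ be a sample of at least $k$ points of class $r$. We show that, for admissible $(r,s)$, either $\mathrm I(f^\bullet=s)$ or $\mathrm I(f^\bullet\ne s)$ has the *threshold form*
$$
\ell(x,T')=\mathrm I\big(N(x,T')\ge a(x)\big). \tag{3}
$$
Here $a(x)\in\{0,\dots,k\}$, and $N(x,T')$ counts the points of $T'$ in $B(x)=\{z:d(x,z)\in\mathcal J(x)\}$. The set $\mathcal J(x)$ is an initial interval of $[0,\infty)$, possibly empty. Neither $a$ nor $B$ depends on $T'$.

Let $y_1,y_2,\dots$ be the fixed points, ranked from $x$. If $t$ voters have class $r$, the others are $y_1,\dots,y_{k-t}$. If $r$ wins with $t$ voters, it wins with $t+1$. Let $a(x)$ be the least possible winning $t$. Then $r$ wins exactly when at least $a(x)$ of its points precede $y_{k-a(x)+1}$. If that point does not exist, take $B(x)=\mathfrak X$. This proves (3) for $s=r$, and hence for $k_0=2$. For $k=1$ and $s\ne r$, the indicator $\mathrm I(f^\bullet\ne s)$ has the same form when $y_1$ has class $s$. Otherwise take $a(x)=0$ and $B(x)=\emptyset$.

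Passing to the complementary indicator changes the sign of $\hat p-p$ and preserves $\hat V$. So we may work with (3), which we use for samples of every size.

Let $T=(Z_1,\dots,Z_n)$, and let $T_{-i}$, $T_{-ij}$ denote $T$ with the indicated points deleted. Put
$$
\ell_i=\ell(Z_i,T_{-i}),\qquad b_i=N(Z_i,T_{-i})-a(Z_i),\qquad R(T)=\int\ell(x,T)\,\mathrm P_r(dx).
$$
Thus $p=R(T)$. We call $b_i$ the *level* of $i$. For $i\ne j$, write $i\to j$ if $Z_j\in B(Z_i)$, and $i\sim j$ if also $j\to i$. Let $M_b$ be the number of ordered pairs $i\sim j$ with $b_i=b_j=b$. Then $M=M_0\le kn$.

Only one geometric fact is needed:
$$
\text{every closed walk } i_1\to\dots\to i_t\to i_1\text{ has a step } i\to j \text{ with } i\sim j. \tag{4}
$$
Indeed, take $j$ on the walk with the largest $\mathcal J(Z_j)$, and let $i$ be its predecessor. Then $d(Z_i,Z_j)\in\mathcal J(Z_i)\subseteq\mathcal J(Z_j)$.

## 4 Deviations of CV-estimators and resampling from pivotal pairs

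In a general feature space one point can be a neighbor of almost all others, so we cannot rely on concentration of $\hat V$. We instead measure all errors on the random scale
$$
U=n+M,\qquad G=1/U.
$$
In Lemmas 1–5 the points outside class $r$ are fixed and $n\ge100k^2$.

Let $Z_1',\dots,Z_n'$ be an independent copy of $T$. A superscript $i$ means that $Z_i$ is replaced by $Z_i'$. The operator $\mathrm E_i$ integrates out $Z_i$, and $\mathrm E'$ integrates out the copy. We write $\Delta_iF$ for $F$ minus its value after $Z_i$ is deleted. For a function $w(x,T')$ put
$$
w_i=w(Z_i,T_{-i}),\qquad \bar w_i=w_i-\mathrm E_iw_i,\qquad \delta(w)=\sum_i\bar w_i .
$$
Since $F^i$ does not depend on $Z_i$,
$$
\mathrm E[F\delta(w)]=\sum_i\mathrm E[\bar w_i(F-F^i)]. \tag{5}
$$
Let $S=\delta(\ell)$. We have $\Delta_i\ell(x,T)=\mathrm I(Z_i\in B(x),\,N(x,T)=a(x))$, so
$$
\sum_i|\Delta_iR|\le k,\qquad |S-n(\hat p-p)|\le k. \tag{6}
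$$

Put $\lambda(x)=n\mathrm P_r(B(x))$ and $\lambda_i=\lambda(Z_i)$. Call $x$ *light* if $\lambda(x)\le16k$, and *heavy* otherwise. Given a heavy $Z_i$, the Chernoff bound shows that $b_i\le1$ has probability at most $e^{-c\lambda_i}$. By Minkowski's inequality,
$$
H=\frac1n\sum_i\lambda_i^3\,\mathrm I(\lambda_i>16k,\ b_i\le1)\quad\text{satisfies}\quad \|H\|_2\le C .
$$

An ordered pair $(j,l)$ is *near* if $j\sim l$ and $|b_j|,|b_l|\le1$. Each index is the first member of at most $k+1$ near pairs. Put $\kappa_{jl}=2k+4+\lambda_j+\lambda_l$. For any set $\mathcal E$ of near pairs,
$$
\sum_{(j,l)\in\mathcal E}\kappa_{jl}^t\le C\big(k^t|\mathcal E|+nH\big),\qquad t=1,2, \tag{7}
$$
and the pairs with a heavy member contribute at most $CnH$ to the sum.

Finally, let $\nu_{jl}$ count the other points of $T$ in $B(Z_j)\triangle B(Z_l)$, and put
$$
\mu_{jl}=n\mathrm P_r\big(B(Z_j)\triangle B(Z_l)\big),\qquad Y=\sum_{(j,l)\text{ near}}(\nu_{jl}+\mu_{jl}).
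$$

**Lemma 1.** *Given light $Z_j,Z_l$ with $\lambda_j\le\lambda_l$, the probability that $(j,l)$ is near is at most*
$$
C\,[(1+\lambda_j)(1+\mu_{jl})]^{-1/2}. \tag{8}
$$
*Moreover, $\mathrm EY\le Cnk$.*

*Proof.* A binomial law with mean $u$ and success probability at most $1/2$ has atoms at most $C(1+u)^{-1/2}$. The number of remaining points in $B(Z_j)$ is such a variable, with mean at least $c\lambda_j$. It must take one of three values, none above $k+1$. Given the points in $B(Z_j)$, the number in $B(Z_l)\setminus B(Z_j)$ is again such a variable and must take one of three values. Its mean is at least $c\mu_{jl}$, because $\lambda_j\le\lambda_l$. This proves (8).

The same proof applies when one further point is given. So the conditional mean of the term $(j,l)$ in $Y$ is at most $2\mu_{jl}$ times (8), which is at most $C\sqrt{k/(1+\lambda_j)}$. Given $Z_j$, the mean number of $l$ with $j\to l$ is at most $\lambda_j\le16k$. By symmetry in $j,l$, the light pairs contribute at most $Cnk$. The other pairs are covered by (7), since $\nu_{jl}+\mu_{jl}\le\kappa_{jl}$. ∎

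Next we bound the sensitivity of $U$. Put $\alpha(u,v)=|u-v|/\max(u,v)$ and
$$
A=\sum_i\mathrm E'\alpha(U,U^i),\qquad A_-=\sum_i\mathrm E'\frac{(U-U^i)_+}{U}.
$$

**Lemma 2.** *We have $A_-\le C(k+H)$, $\|A\|_2\le Ck$, and*
$$
\sum_i\mathrm E|G-G^i|\le \frac{Ck}n,\qquad \sum_{i\ne j}\mathrm E|G-G^i-G^j+G^{ij}|\le\frac{Ck^2}n. \tag{9}
$$

*Proof.* Say that $i$ *touches* a pair $e$ if $i\in e$, or if $Z_i$ or $Z_i'$ lies in the set $B$ of a member of $e$. Given $T$, a near pair is touched by at most $\kappa_e$ indices on average, and by at most $\kappa_e^2$ ordered pairs of distinct indices. Only a touching index can destroy a pivotal pair. Hence (7) gives the bound on $A_-$.

For $i\ne j$, call $T,T^i,T^j,T^{ij}$ the corners, and let $u_0,u_1,u_2,u_3$ be the values of $U$ there. Exchanging points with their copies preserves the joint law, so any corner can play the role of $T$. Put
$$
\gamma_{ij}=|u_0-u_1-u_2+u_3|/\max_hu_h .
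$$
Suppose that the indicator that $e$ is pivotal has a nonzero second difference over the corners. Then at some corner $e$ is pivotal and touched by both $i$ and $j$. This is clear when both indices, or neither, belong to $e$. If only $j$ does, choose two corners which differ in $i$ and at which the indicator differs. Thus (7) gives
$$
\sum_{i\ne j}\mathrm E\gamma_{ij}\le C\,\mathrm E\Big[G\sum_{e\text{ pivotal}}\kappa_e^2\Big]\le Ck^2 .
$$

Now $A^2\le A+\sum_{i\ne j}\mathrm E'[\alpha(u_0,u_1)\alpha(u_0,u_2)]$. The terms with $\min(u_1,u_2)\le u_0$ add up to at most $2AA_-$. If $u_0<u_1\le u_2$, then
$$
\alpha(u_0,u_2)\le2\alpha(u_1,u_3)+2\gamma_{ij}.
$$
For $u_3>2u_2$ the right side is at least 1. Otherwise use $\max_h u_h\le2u_2$ and the triangle inequality. Seen from the corner $T^i$, replacement of the $i$th point lowers $U$. So these terms, and the symmetric ones, have total mean at most $C\mathrm E[AA_-]+Ck^2$. Since $\|A_-\|_2\le Ck$, we get $\|A\|_2^2\le Ck\|A\|_2+Ck^2$, and hence $\|A\|_2\le Ck$.

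The first part of (9) follows from $|G-G^i|\le\alpha(U,U^i)/n$. For the second, relabel the corners so that $u_0$ is smallest. Then
$$
\frac1{u_0}-\frac1{u_1}-\frac1{u_2}+\frac1{u_3}
=\alpha(u_0,u_1)\alpha(u_0,u_2)\Big(\frac1{u_0}+\frac1{u_3}\Big)-\frac{u_0(u_0-u_1-u_2+u_3)}{u_1u_2u_3}.
$$
The absolute value is at most $[2\alpha(u_0,u_1)\alpha(u_0,u_2)+\gamma_{ij}]/n$. Summing the means gives at most $C(\mathrm EA^2+k^2)/n$. ∎

The next lemma is what gives the sharp dependence on $k$. It says that pairs one vote away from being pivotal are, on the scale $U$, no more numerous than pivotal pairs.

**Lemma 3.** *We have $\mathrm E[G(M_{-1}+M_1)]\le C$ and $\sum_i\mathrm E[G(U^i-U)_+]\le Ck$.*

*Proof.* For light $x$ let $Q(x)=\{z\text{ light}:z\in B(x),\ x\in B(z)\}$. For a light pair $j\sim l$ put
$$
q_j=n\mathrm P_r(Q(Z_j)),\qquad q_{jl}=n\mathrm P_r\big(Q(Z_j)\cap B(Z_l)\big).
$$
Let $t_j$ count the points other than $Z_j$ in $Q(Z_j)$. Let $t_{jl}$ count the points other than $Z_j,Z_l$ in $Q(Z_j)\cap B(Z_l)$. Call the pair *regular* if
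$$
q_j\ge1,\qquad q_{jl}\ge q_j/2,\qquad t_{jl}\ge q_j/8,\qquad t_j\le4q_j .
$$

Let $M'$ count the near pairs with $\lambda_j\le\lambda_l$ which are not both light and regular. We claim that $\mathrm EM'\le Cn$. Pairs with a heavy member are covered by (7). Given a light $Z_j$, the mean number of light $l\sim j$ is at most $q_j$, which settles the case $q_j<1$.

For $q_j\ge1$, condition also on $Z_l$. The probability that the pair is near and irregular is at most $C/q_j$. If $q_{jl}<q_j/2$, this follows from (8), because $\mu_{jl}\ge q_j/2$ and $\lambda_j\ge q_j$. Otherwise it follows from Chebyshev's inequality for $t_j$ and $t_{jl}$. The claim is proved.

Fix $b\in\{-1,0\}$ and define
$$
w(z,T')=\sum_{\substack{j\sim l\text{ light}\\ b_j=b_l=b}}\frac{\mathrm I\big(z\in Q(Z_j)\cap B(Z_l)\big)}{q_j+t_j},
$$
with pairs, levels and counts taken in $T'$. For each $j$ the sum over $l$ is at most 1, so $w(z,T')\le N(z,T')\,\mathrm I(z\text{ light})$. Hence $\mathrm E(w_i-32k)_+\le C$. By (5), (9) and $|G-G^i|\le1/n$,
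$$
|\mathrm E[G\delta(w)]|\le Ck^2/n+C\le C .
$$
With sums over light pairs $j\sim l$, put
$$
\Sigma_1=\sum_{b_j=b_l=b+1}\frac{t_{jl}}{q_j+t_j-1}\le M_{b+1},\qquad
\Sigma_2=\sum_{b_j=b_l=b}\frac{q_{jl}}{q_j+t_j}\le M_b,
$$
where $0/0=0$. Then $\sum_iw_i=\Sigma_1$ and $\sum_i\mathrm E_iw_i=n^{-1}\sum_i\Sigma_2(T_{-i})$. A term of $\Sigma_2$ lies in $[0,1]$. It is altered by a deletion only if the pair is near in $T$, and then for at most $2k+4$ indices $i$. So $\sum_i\mathrm E_iw_i=\Sigma_2+O(k^2)$, and
$$
|\mathrm E[G\Sigma_1]-\mathrm E[G\Sigma_2]|\le C .
$$
A regular pair has weight at least $1/40$ in either sum. Thus $M_{b+1}\le80\Sigma_1+2M'$ and $M_b\le80\Sigma_2+2M'$. Since $GM_0\le1$, the choices $b=0$ and $b=-1$ prove the first assertion.

For the second, consider a pair which is pivotal in $T^i$ but not in $T$. At most $2k$ such pairs contain $i$. The others are near in $T$ and touched by $i$. If their two levels differ, then $Z_i$ or $Z_i'$ lies in the symmetric difference of their sets $B$. Therefore
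$$
\sum_i\mathrm E'(U^i-U)_+\le2kn+C\big(k(M_{-1}+M_1)+nH\big)+Y .
$$
Multiply by $G$ and use Lemma 1. ∎

Writing $N=N(x,T')$, define
$$
v_1=\mathrm I(N=a(x))\sum_{Z_i\in T'\cap B(x)}\ell(Z_i,T'_{-i}),\qquad
v_2=a(x)\,\mathrm I(N=a(x)),\qquad v_3=\lambda(x)\,\mathrm I(N=a(x)-1).
$$

**Lemma 4.** *We have $\mathrm E[GS^2]\le C$ and $\mathrm E[G\delta(v_h)^2]\le Ck^2$ for $h=1,2,3$.*

*Proof.* Put $\bar w_{j,l}=\bar w_j-\Delta_l\bar w_j$, which does not depend on $Z_l$. Both $\bar w_{j,l}$ and $\Delta_l\bar w_j$ have mean zero in $Z_j$. Expanding $\bar w_j\bar w_l$ and subtracting terms of mean zero gives
$$
\begin{aligned}
\mathrm E[G\delta(w)^2]=\sum_j\mathrm E[G\bar w_j^2]+\sum_{j\ne l}\mathrm E\big[&G\,\Delta_l\bar w_j\,\Delta_j\bar w_l+2(G-G^j)\,\bar w_{l,j}\,\Delta_l\bar w_j\\
&+(G-G^j-G^l+G^{jl})\,\bar w_{j,l}\bar w_{l,j}\big].
\end{aligned}\tag{10}
$$
The identity also holds with 1 in place of $G$. For $w=v_3\mathrm I(x\text{ heavy})$ it then yields
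$$
\mathrm E\delta(w)^2\le\sum_j\mathrm E\Big[w_j^2+\sum_{l\ne j}(\Delta_lw_j)^2\Big]\le n\,\mathrm EH,
$$
which suffices for this part of $v_3$.

Now let $w$ be one of $\ell$, $v_1/k$, $v_2/k$ and $v_3\mathrm I(x\text{ light})/(16k)$. These take values in $[0,1]$. For all $x$ and $j\ne l$,
$$
|\Delta_lw(x,T_{-j})|\le\eta_l(x),\qquad \sum_l\eta_l(x)\le Ck, \tag{11}
$$
where
$$
\eta_l(x)=\mathrm I(N(x,T)\le k+2)\Big[\mathrm I(Z_l\in B(x))+\tfrac1k\,\#\{i:Z_i\in B(x),\ i\to l,\ b_i\le1\}\Big].
$$
Centering changes $\Delta_lw_j$ by at most $\int\eta_l\,d\mathrm P_r$. By (11), $\sum_l|\Delta_l\bar w_j|\le Ck$, and $\sum_{j\ne l}\Delta_l\bar w_j\Delta_j\bar w_l$ differs by $O(k^2)$ from
$$
K(w)=\sum_{j\ne l}\Delta_lw_j\,\Delta_jw_l .
$$
So (9) and (10) give $\mathrm E[G\delta(w)^2]\le C+\mathrm E[GK(w)]$. It remains to bound $K$ from above.

We have $K(\ell)=M$. If $w=\theta(x)\mathrm I(N=a(x)+b)$ with $0\le\theta\le1$, then
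$$
\Delta_lw_j=\theta(Z_j)\,\mathrm I(j\to l)\,[\mathrm I(b_j=b)-\mathrm I(b_j=b+1)],
$$
so $K(w)\le M_b+M_{b+1}$. Lemma 3 now settles $v_2$ and $v_3$.

Let $v=v_1$. Then $\Delta_lv_j\in[0,k]$ if $b_j=0$, and $\Delta_lv_j\in[-k,0]$ if $b_j=1$ and $j\to l$. In all other cases $\Delta_lv_j=0$. Positive terms of $K(v)$ therefore have $b_j=b_l\in\{0,1\}$, and those of level 1 add up to at most $k^2M_1$.

If $b_j=0$ and $j\not\to l$, then $\Delta_lv_j$ counts the $i$ with $j\to i\to l$ and $b_i=\mathrm I(i\to j)$. Hence $\Delta_lv_j\le\min(k,\phi_{jl}+\chi_{jl})$ whenever $b_j=0$, where
$$
\phi_{jl}=k\,\mathrm I(j\to l)+\#\{i:j\to i\to l,\ b_i=0\},\qquad
\chi_{jl}=\mathrm I(j\not\to l)\,\#\{i:j\sim i\to l,\ b_i=1\}.
$$
A term of level 0 is thus at most $\phi_{jl}\phi_{lj}+k\chi_{jl}+k\chi_{lj}$. The sum of $\chi_{jl}$ over $j\ne l$ with $b_j=0$ is at most $Y$.

Let $\Pi_t$ count the closed walks of length $t$ through indices of level 0. Such an index has at most $k$ successors, so (4) gives $\Pi_t\le tk^{t-2}M$. Over pairs of level 0,
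$$
\sum\phi_{jl}\phi_{lj}\le k^2\Pi_2+2k\Pi_3+\Pi_4\le12k^2M .
$$
Altogether $K(v_1)\le k^2M_1+12k^2M+2kY$. Lemmas 1 and 3 finish the proof. ∎

**Lemma 5.** *Let $n>100k^2$, and put*
$$
\Gamma=\sum_i(\ell_i-p)(S-\mathrm E_iS),\qquad \Theta=|\Gamma-\hat V|+\Big|\sum_i(S-\mathrm E_iS)\Big| .
$$
*Then $\mathrm E[\Theta/\sqrt U]\le Ck$.*

*Proof.* We have $S-\mathrm E_iS=\Delta_iS-h_i$, where $h_i=\mathrm E_i\Delta_iS$ and $\Delta_iS=\bar\ell_i+\sum_{j\ne i}\Delta_i\bar\ell_j$. Using $\ell_i=\ell(Z_i,T_{-ij})+\Delta_j\ell_i$, we obtain
$$
\sum_i\Delta_iS=S+\delta(v_2),\qquad
\sum_i\ell_i\Delta_iS=\sum_i\ell_i\bar\ell_i+\delta(v_1)+\sum_{i\ne j}\Delta_j\ell_i\,\Delta_i\bar\ell_j .
$$
The last sum is $M+O(k^2)$ by (11). By (6),
$$
\sum_i(\ell_i-p)\bar\ell_i=n\hat p(1-\hat p)+n(\hat p-p)^2+O(k),\qquad n(\hat p-p)^2\le|S|+k .
$$
Hence
$$
\Theta\le C\Big(k^2+|S|+|\delta(v_1)|+|\delta(v_2)|+\sum_i|h_i|\Big).
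$$
Lemma 4 and $k^2\le n$ cover everything except the last sum.

The variable $(n-1)h_i$ is exactly $\delta(v_3)$ formed from the sample $T_{-i}$, with $n-1$ in place of $n$. So Lemma 4 gives $\mathrm E[h_i^2/U_{-i}]\le Ck^2/n^2$, where $U_{-i}=n-1+M(T_{-i})$. A pair made pivotal by a deletion is near in $T$, and at most $2(k+1)$ deletions can do this. By symmetry, $\mathrm E(M(T_{-i})-M)_+\le2(k+1)^2\le n$, so $\mathrm E[U_{-i}/U]\le2$. The Cauchy–Schwarz inequality gives $\mathrm E[|h_i|/\sqrt U]\le Ck/n$. ∎

We can now prove the main result.

**Theorem 1.** *Let Assumption A hold, let $(r,s)$ be admissible, and let $n=m_r\ge k+2$. For every $0<\tau\le1$,*
$$
\sup_z\Big|\mathrm P\big[n(\hat p-p)\le z\hat V^{1/2}\big]-\Phi(z)\Big|\le\frac{Ck}{\tau^2\sqrt n}+2\,\mathrm P[\hat V<\tau n], \tag{12}
$$
*where $C$ is an absolute constant. The last probability is at most $\mathrm P[\hat p(1-\hat p)<\tau]$.*

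*Proof.* We may assume $n>100k^2$, since otherwise the bound is trivial. We condition on the other classes.

Let $f$ be the bounded solution of $f'(u)-uf(u)=\mathrm I(u\le z)-\Phi(z)$, with $f'$ defined everywhere by this equation. Then $0<f\le1$ and $|f'|\le1$, and $uf(u)$ is increasing with values in $[-1,1]$ (Chen, Goldstein and Shao, 2011, Lemma 2.3). So $\psi(u)=uf(u)+\mathrm I(u>z)$ is increasing, $|\psi|\le2$, and
$$
|f(u)-f(u')-f'(u)(u-u')|\le(u-u')(\psi(u)-\psi(u')). \tag{13}
$$

Let $g=g(T)$ satisfy $0<g\le g_0$ for a constant $g_0$. Put $W=gS$ and $\Xi=\sum_i\mathrm E'|g-g^i|$. By (5) and (6),
$$
\mathrm E[Wf(W)]=\sum_i\mathrm E\big[(\ell_i-p)\,g\,(f(W)-f(W^i))\big]+O(kg_0+\mathrm E\Xi).
$$
Replace $f(W)-f(W^i)$ by $f'(W)(W-W^i)$. By (13) and exchangeability, the error is at most
$$
g_0\sum_i\mathrm E\big[(W-W^i)(\psi(W)-\psi(W^i))\big]=2g_0\,\mathrm E\Big[\psi(W)\sum_i\mathrm E'(W-W^i)\Big].
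$$
In this error and in the main term, write $W-W^i=g(S-S^i)+S^i(g-g^i)$. Exchangeability gives $\sum_i\mathrm E[|S^i||g-g^i|]=\mathrm E[|S|\Xi]$, and the leading part of the main term is $\mathrm E[f'(W)g^2\Gamma]$. It follows that
$$
\sup_z|\mathrm P[W\le z]-\Phi(z)|\le\mathrm E|1-g^2\hat V|+C\mathrm E\Xi+Cg_0\big(k+\mathrm E[g\Theta]+\mathrm E[|S|\Xi]\big). \tag{14}
$$

Take $g=\max(\hat V,\tau n)^{-1/2}$ and $g_0=(\tau n)^{-1/2}$. The first term of (14) is at most $\mathrm P[\hat V<\tau n]$. Since $g^{-2}\ge\tau U/2$, Lemma 5 gives $\mathrm E[g\Theta]\le Ck\tau^{-1/2}$.

It remains to bound $\Xi$. With $L=n\hat p$, we have $|\hat V-\hat V^i|\le|L-L^i|+|U-U^i|$. Hence
$$
\sqrt U\,|g-g^i|\le C\tau^{-3/2}\Big[\frac{|L-L^i|}n+\alpha(U,U^i)+\frac{(U-U^i)_+}{\sqrt{UU^i}}\Big].
$$
Apply $\sum_i\mathrm E'$ to the three terms in brackets. The first gives at most $C(k+H)$, because
$$
\sum_i\mathrm E'|L-L^i|\le n+\sum_j\mathrm I(b_j\le0)(k+\lambda_j).
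$$
The second gives $A$. The third gives at most $\sqrt{A_-A_*}$, where $A_*=\sum_i\mathrm E'[(U-U^i)_+/U^i]$.

Exchangeability and Lemma 3 give $\mathrm EA_*\le Ck$. Also $A_*\le(k+1)A_-$, because $U/U^i\le k+1$. By Lemma 2,
$$
\mathrm E[A_-A_*]\le Ck\,\mathrm EA_*+C(k+1)\,\mathrm E[HA_-]\le Ck^2 .
$$
Thus $\|\sqrt U\,\Xi\|_2\le Ck\tau^{-3/2}$. This gives $\mathrm E\Xi\le Ck\tau^{-3/2}n^{-1/2}$ and, with Lemma 4, $\mathrm E[|S|\Xi]\le Ck\tau^{-3/2}$.

So (14) is at most $Ck\tau^{-2}n^{-1/2}+\mathrm P[\hat V<\tau n]$. On the event $\hat V\ge\tau n$, (6) shows that $W$ and $n(\hat p-p)/\hat V^{1/2}$ differ by at most $k/\sqrt{\tau n}$. This proves (12) conditionally, and we average over the other classes. ∎

The corresponding resampling method is as follows.

1. Compute the $n$ indicators in (1) and the number $M$. Only the $k+1$ nearest neighbors of each $Z_i$ are needed.
2. Draw $n$ of the indicators with replacement and add them.
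3. Add one independent symmetric sign $\pm1$ for each ordered pivotal pair, and divide by $n$. Call the result $\hat p^\star$.

Let $F^\star$ be the d.f. of $\hat p^\star-\hat p$ given $\mathbb T$. The variable $n(\hat p^\star-\hat p)$ is a sum of conditionally independent centered terms bounded by 1, with total variance $\hat V$. The classical Berry–Esseen inequality gives
$$
\sup_z\big|F^\star(z)-\Phi(nz/\hat V^{1/2})\big|\le C\hat V^{-1/2}. \tag{15}
$$
Together with (12), this bounds the error in the level of confidence bounds formed from quantiles of $F^\star$.

**Corollary 1.** *Under the conditions of Theorem 1,*
$$
\sup_{0\le u\le1}\big|\mathrm P[F^\star(\hat p-p)\le u]-u\big|\le\frac{Ck}{\tau^2\sqrt n}+3\,\mathrm P[\hat V<\tau n].
$$

In a fixed dimension, $F^\star$ also estimates the d.f. $F(z)=\mathrm P[\hat p-p\le z]$, which was Belyaev's target.

**Corollary 2.** *Suppose in addition that $\mathfrak X\subseteq\mathbb R^D$ has the Euclidean distance, that all $\mathrm P_c$ have densities, and that $\mathrm E\hat V\ge\tau n$. Then, with $C_D$ depending only on $D$,*
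$$
\mathrm E\sup_z|F^\star(z)-F(z)|\le\frac{C_Dk^2\sqrt m}{\tau n}.
$$
*For fixed $k$, $D$, $\tau$ and comparable class sizes, this is $O(m^{-1/2})$.*

*Proof.* Again assume $n>100k^2$. Put $\sigma^2=\mathrm E\hat V$, apply (14) with $g=1/\sigma$, and average over the other classes. Here $\Xi=0$, and $\mathrm E\Theta\le Ck^{3/2}\sqrt n$ because $U\le(k+1)n$. By (6) and (15), both $F$ and $F^\star$ are, in mean uniform distance, within
$$
C\,\mathrm E|\hat V/\sigma^2-1|+Ck^{3/2}/(\tau\sqrt n)
$$
of $\Phi(nz/\sigma)$.

Almost surely there are no distance ties. By Stone's lemma, a point is then among the $k+1$ nearest neighbors of at most $C_Dk$ others (Devroye, Györfi and Lugosi, 1996, Corollary 11.1). Replacing one training point therefore changes $\hat V$ by at most $C_Dk^2$. The Efron–Stein inequality gives $\operatorname{Var}\hat V\le C_Dk^4m$. ∎

## 5 Two examples

The first example shows that the median of the deviations can already be displaced by the order in (12). No other positive variance estimate can remove this error.

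**Theorem 2.** *There are $c>0$ and $n_0$ such that, for all $n\ge n_0$ and $1\le k\le cn$, there is a two-class problem with finitely supported distributions in a Euclidean space and $m_2\in[n/2,2n]$ in which, for $r=s=2$,*
$$
\mathrm P[\hat V<3m_2/16]\le e^{-cn},\qquad \big|\mathrm P[\hat p\le p]-\tfrac12\big|\ge c\min(1,k/\sqrt n).
$$

*Proof.* Put $a=\lfloor k/2\rfloor+1$, and let $e_0,\dots,e_J$ be orthonormal. Class 1 consists of $k$ points at the origin. Let $\mathrm P_2$ give mass $a/n$ to each of $e_1,\dots,e_J$, and mass $\omega/n$ to each of $0$ and $e_0$. Here $2\omega+Ja=n$, and we shall have $Ja\le n/3$.

The origin is always assigned class 1. The point $e_j$ is assigned class 2 exactly when at least $a$ training points lie there. Apart from an event of exponentially small probability, $\hat p\in[1/4,3/4]$. This gives the first assertion.

For bounded $k$, take $J=0$ and $m_2$ even. Apart from a similar event, $p=1/2$ and $m_2\hat p$ is a symmetric binomial variable. Its central atom gives the second assertion.

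For large $k$, let $m_2$ first be Poisson with mean $n$. The counts $N_*,N_0,N_1,\dots,N_J$ at $0,e_0,e_1,\dots,e_J$ are then independent Poisson variables. For a small constant $\varepsilon$, put
$$
\theta=\mathrm P[N_1=a]\asymp a^{-1/2},\qquad x=a/\sqrt n,\qquad J=\Big\lfloor\frac{\varepsilon}{\theta\min(x,x^2)}\Big\rfloor .
$$
Then $Ja\le C\varepsilon n$, and $J\ge1$ if $a/n$ is small enough. Outside an event of exponentially small probability, $p$ equals $R=n^{-1}[\omega+a\sum_{j\ge1}\mathrm I(N_j\ge a)]$, and
$$
m_2(\hat p-p)=(1-R)(N_0-\omega)-R(N_*-\omega)+\sum_{j=1}^J\big[(N_j-a)_+-a\,\mathrm I(N_j=a)-R(N_j-a)\big].
$$
Apply the Berry–Esseen inequality to the first two terms, given $N_1,\dots,N_J$. Then replace $R$ by $\bar R=\mathrm ER$. This costs at most $C\|R-\bar R\|_2\le Ca\sqrt J/n\le C\sqrt{a/n}$. We obtain
$$
\mathrm P[\hat p>p]=\mathrm E\,\Phi\Big(\sigma^{-1}\sum_{j=1}^JX_j\Big)+O\big(\sqrt{a/n}\big),
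$$
where $\sigma^2=\omega[(1-\bar R)^2+\bar R^2]\asymp n$, and $X_j$ is the $j$th bracket above with $\bar R$ in place of $R$.

The $X_j$ are i.i.d., and they are centered because $\mathrm E(N_j-a)_+=a\theta$. If $N_j=a$, then $X_j=-a$. Otherwise $|X_j|\le|N_j-a|$. So $\varphi(t)=\mathrm Ee^{itX_1/\sigma}$ satisfies, for $t>0$,
$$
J|1-\varphi(t)|\le C\varepsilon(t+t^2),\qquad
J\operatorname{Im}\varphi(t)=J\theta\Big(\frac{ta}\sigma-\sin\frac{ta}\sigma\Big)+O\big(t^3\sqrt{a/n}\big).
$$
Factoring $\varphi^J-\bar\varphi^J$ shows that $|\operatorname{Im}\varphi^J-J\operatorname{Im}\varphi|\le J^2|\operatorname{Im}\varphi|\,|1-\varphi|$. Insert these bounds into
$$
\mathrm E\,\Phi\Big(\sigma^{-1}\sum_jX_j\Big)-\frac12=\frac1\pi\int_0^\infty e^{-t^2/2}\,\operatorname{Im}\big(\varphi(t)^J\big)\,\frac{dt}t .
$$
Since $y-\sin y\asymp\min(y,y^3)$ for $y>0$,
$$
\mathrm P[\hat p>p]-\tfrac12\ge(c-C\varepsilon)\,J\theta\min(x,x^3)-C\sqrt{a/n}.
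$$
Here $J\theta\min(x,x^3)\asymp\varepsilon\min(1,x)$. Fix $\varepsilon$ small. The first term dominates when $a$ is large and $a/n$ is small. Finally, $m_2\in[n/2,2n]$ except with exponentially small probability, so the bound holds for some fixed $m_2$ in this range. ∎

The second example concerns Belyaev's method. Join each training point to its nearest neighbor. The components of this graph are the NN-clusters. The clusters containing points of class $r$ are drawn with replacement, as many times as there are such clusters. The copy $\hat p^{\,\star}_{CL}$ is the average of the indicators in (1) over the class $r$ points so drawn.

**Theorem 3.** *Let $\mathfrak X=[0,1]$ with the usual distance, $k=1$, $k_0=2$ and $r=s=1$. Let Assumption A hold with continuous positive densities $p_1\not\equiv p_2$, and let $m\to\infty$ with $m_1/m\to\beta\in(0,1)$. For $X$ with density $p_1$, put*
$$
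q=\frac{\beta p_1(X)}{\beta p_1(X)+(1-\beta)p_2(X)},\qquad q_0=\mathrm Eq,\qquad
\sigma^2=q_0(1-q_0)+\mathrm E\Big[\frac{q(1-q)}2+\frac{q(1-q)^2}6\Big].
$$
*Then $\sqrt{m_1}(\hat p-p)$ converges in law to $\mathcal N(0,\sigma^2)$. The conditional law of $\sqrt{m_1}(\hat p^{\,\star}_{CL}-\hat p)$ converges in probability to $\mathcal N(0,\sigma_{CL}^2)$, where*
$$
\sigma_{CL}^2\ge\sigma^2+2(1-q_0)\operatorname{Var}q>\sigma^2 .
$$

*Proof.* Put $\chi_i=\ell_i-q_0$ for points of class 1, and $\chi_i=0$ for the others. Let $V_{CL}=\sum_{\mathcal C}(\sum_{i\in\mathcal C}\chi_i)^2$, summed over all clusters. We find the limits of $\hat p$, $M/m_1$ and $V_{CL}/m_1$.

First let the $m$ labeled points be i.i.d., with class 1 having probability $m_1/m$. Represent the uniform spacings as normalized i.i.d. exponential variables $E_i$. The mixture density is uniformly continuous and bounded away from 0, uniformly in $m$. So the ratios of nearby gaps between the points equal the corresponding ratios of the $E_i$, up to a uniform factor $1+o_p(1)$.

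A cluster ends at each gap which exceeds both adjacent gaps. This happens whenever $E_i>K\max(E_{i-1},E_{i+1})$, for a constant $K$ depending on the densities. Cluster sizes therefore have uniformly geometric tails, and all are $O(\log m)$ with probability $1-O(m^{-2})$. By truncation and the law of large numbers for finitely dependent sequences, the frequencies below converge, on every subinterval, to those for i.i.d. exponential gaps.

For such gaps, a gap is a local maximum with probability $1/3$, so the mean cluster size is 3. By the Cauchy–Schwarz inequality, the number $\kappa_0$ of ordered pairs of distinct points in a common cluster, per point, is at least 2. A gap is a local minimum with probability $1/3$, and a point is the nearest neighbor of both adjacent points with probability $1/4$. This gives the middle column of Table 1.

Given the positions, the labels are independent, and the probability of class 1 is asymptotically constant on a cluster. Write $q$ for its local value, $\bar q=1-q$ and $t=q-q_0$. This gives the last column.

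**Table 1.** Ordered pairs of distinct points in one NN-cluster

| Type of pair | Number per point | $\mathrm E[\chi_i\chi_j]/q^2$ |
|---|---|---|
| each is the nearest neighbor of the other | $2/3$ | $(\bar q+t)^2$ |
| they have the same nearest neighbor | $1/2$ | $q\bar q+t^2$ |
| exactly one is the nearest neighbor of the other | $2/3$ | $(\bar q+t)t$ |
| all other pairs | $\kappa_0-11/6$ | $t^2$ |

The conditional variances of $\sum\ell_i$, $M$ and $V_{CL}$, given the positions, are $O_p(m\log^4m)$. Also, $q$ times the limiting mixture density equals $\beta p_1$. Hence $\hat p\to q_0$ and, in probability,
$$
V_{CL}/m_1\to\sigma_{CL}^2=q_0(1-q_0)+\mathrm E\big[q\big(\bar q/2+\bar q^2/6+2\bar qt+\kappa_0t^2\big)\big].
$$

A pivotal pair consists of mutual nearest neighbors of class 1 whose second neighbors have class 2. Let $g$ be the gap of a mutual pair, and $u,v$ the adjacent gaps. The second neighbors coincide when $u>g+v$ or $v>g+u$. For exponential gaps, $\mathrm P[g<v,\ u>g+v]=1/8$. So, per point, there are $1/2$ ordered mutual pairs with a common second neighbor and $1/6$ with distinct ones. Thus $M/m_1\to\mathrm E[q(\bar q/2+\bar q^2/6)]$ and $\hat V/m_1\to\sigma^2$.

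The same limits hold for fixed class sizes. Such a sample can be coupled with the i.i.d. one so that they differ in $O_p(\sqrt m)$ points, and hence in $O_p(\sqrt m)$ clusters and pivotal pairs. Its clusters also have size $O_p(\log m)$, because it has the law of the i.i.d. sample conditioned on an event of probability at least $cm^{-1/2}$.

Theorem 1 now gives the first limit law. For the second, $\hat p^{\,\star}_{CL}-\hat p$ is a ratio with denominator $m_1(1+o_p(1))$. Its numerator is a sum of conditionally i.i.d. centered terms bounded by $O_p(\log m)$, with total variance $V_{CL}+o_p(m)$. The Berry–Esseen inequality gives the normal limit.

Finally, $\bar q=1-q_0-t$ and $\mathrm E[qt]=\operatorname{Var}q$, so
$$
\sigma_{CL}^2-\sigma^2=2(1-q_0)\operatorname{Var}q+(\kappa_0-2)\,\mathrm E[qt^2].
$$
We have $\kappa_0\ge2$ and $q_0<1$, and $\operatorname{Var}q>0$ because $p_1\not\equiv p_2$. ∎

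## 6 Discussion

For admissible CC-probabilities whose estimates stay away from 0 and 1, the question of sample size has the answer $m_r\gg k^2$. The dimension and the sizes of the other classes play no role. By Theorem 2, this condition cannot be weakened in a statement which is uniform over all problems. The example is discrete and its dimension may grow, so a fixed smooth problem may permit a larger $k$.

Resampling single terms of (1) reproduces only the first term of (2). Since $M\ge0$, this explains the over-optimism which Belyaev saw in his simulations. Resampling whole clusters errs in the opposite direction in the setting of Theorem 3. That setting satisfies his assumptions, so his consistency claim does not hold as stated.

We have not treated the probabilities $p_{rs}$ with $s\ne r$ when both $k>1$ and $k_0>2$, because the threshold form (3) can then fail. Nor have we treated general functions of the $k$ nearest labels, or joint statements about several probabilities. The constant in (12) is not evaluated, and the power of $\tau$ is not optimized, which matters when misclassifications are rare. Field plots placed close together may also violate Assumption A, and an extension to spatially dependent training points remains open.
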